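\documentclass{article}
\usepackage[top=1in,bottom=1.3in,left=1in,right=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\hV}{\widehat{\mathbf{V}}}
\newcommand{\hS}{\widehat{\bm{\Sigma}}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\independent}{\mathrel{\perp\mkern-10mu\perp}}

\title{The exact sample complexity of principal optimal transport directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
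\maketitle

\begin{abstract}
The principal optimal transport direction (POTD) method matches two classes by optimal transport and estimates the central subspace by the principal components of the displacements. Its published convergence rate, $n^{-1/p}$, is informative only when the sample size $n$ is exponential in the dimension $p$. We show that polynomially many observations suffice, and we determine how many are needed. For standard Gaussian predictors and any fixed balanced binary regression model, with or without label errors, we find the exact asymptotic error of POTD. The central subspace has a basis in which each vector has an order $k$ and a strength $\omega$. A vector of order $k\ge2$ is missed when $n$ is below $p^k/\{\omega^2(2k\log p)^{k-1}\}$. At $\alpha>1$ times this size, it is recovered with squared overlap $1-1/\alpha$. The result concerns the exact, unregularized matching, in a regime where this matching does not approximate the population transport map. The proof develops an expansion of the matching to all orders in $p^{-1/2}$.
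\end{abstract}

\section{Introduction}

Let $Y$ be a response and $X\in\RR^p$ a predictor. The goal of sufficient dimension reduction (SDR) is a matrix $\B\in\RR^{p\times r}$, with $r$ as small as possible, for which
\begin{equation}\label{eq:sdr}
Y\independent X\mid \B^TX .
\end{equation}
Sliced inverse regression (SIR) \cite{li91} and the sliced average variance estimator (SAVE) \cite{cw91} search for $\B$ in the first two conditional moments of $X$. These moments may carry no information. For example, take $X\sim\cN(0,\mathbf I_p)$ and let $Y$ indicate whether the product of its first three coordinates is positive. Both classes then have mean zero and identity covariance.

Meng, Yu, Zhang, Ma and Zhong \cite{potd} introduced the principal optimal transport direction (POTD) method for problems of this kind. It transports one class to the other and applies principal component analysis to the displacements. It has no bandwidth and no polynomial degree to choose, and it performed well in their experiments. Their error bound, however, is $O_p(n^{-1/p})$. For their simulations with $n=400$ and $p=30$, the quantity $n^{-1/p}$ is about $0.82$.

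The bound is obtained by comparing the empirical matching with the population transport map, and this comparison fails in high dimension. If $n$ is polynomial in $p$, all sample points in the example are at distance about $\sqrt{2p}$ from each other, whereas the population displacement has bounded second moment. So the theory leaves open whether POTD works when $p$ is large, which is when dimension reduction is needed.

\textbf{Our contributions.}
We answer this question for standard Gaussian predictors and an arbitrary balanced binary response. The central subspace has an orthonormal basis whose $i$th vector first appears in the conditional moments of order $k_i$, with an explicit strength $\omega_i$. Let $\hV_r$ be the POTD estimate from $n$ observations of each class. If $K=\max_i k_i\ge2$, we prove that
\begin{equation}\label{eq:main}
\|\sin(\B,\hV_r)\|_F^2=\{1+o_p(1)\}\sum_{i=1}^r\min\Big\{1,\ \frac{p^{k_i}}{\omega_i^2\,n\,(2\log n)^{k_i-1}}\Big\}
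\end{equation}
throughout the polynomial range $p^{1+\delta}\le n\le p^{1/\delta}$. Thus POTD recovers the whole central subspace if and only if $n\gg p^K/(\log p)^{K-1}$, and beyond this size its error decreases as $n^{-1/2}$ up to a logarithm. No smoothness, separation or coverage condition is required. In the example, recovery starts at $n\sim(\pi/2)^6p^3/(6\log p)^2$.

Formula~(\ref{eq:main}) also shows what POTD cannot do. Although it computes no conditional moments, with $n=p^\kappa$ and $\kappa$ not an integer it finds exactly the directions visible in the first $\lfloor\kappa\rfloor$ of them. As by-products, we obtain a consistent estimate of the structure dimension and the exact effect of label errors. Both questions were left open in \cite{potd}.

\section{Preliminaries}

\textbf{Sufficient dimension reduction.}
The smallest column space $\cS(\B)$ for which (\ref{eq:sdr}) holds is the central subspace $\cS_{Y|X}$ \cite{cook96}. With Gaussian predictors, (\ref{eq:sdr}) is also called a Gaussian multi-index model. Sharp transitions for weighted sample covariance matrices in this model, with $n$ proportional to $p$, are established in \cite{kzm,kmp}. For directions hidden from the first two moments, Damian et al.\ \cite{dplb,dlb} construct estimators from Hermite tensors. These need $n\gtrsim p^{1\vee k^*/2}$ observations, where $k^*$ is the generative leap exponent, and they match a lower bound for low-degree polynomial algorithms.

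Our $K$ is, in the language of \cite{dlb}, the relative leap from the zero subspace to the central subspace, and $k^*\le K$. Our result therefore shows that POTD needs more data than these tailored estimators when $K\ge2$. Its dependence on $\lfloor\kappa\rfloor$ resembles the polynomial barrier for kernel regression \cite{gmmm}.

\textbf{Optimal transport methods.}
Let $X_1,\dots,X_n$ be observations from class $1$ and $X_1',\dots,X_n'$ observations from class $0$. With equal weights, the empirical optimal coupling is a permutation,
\begin{equation}\label{eq:ot}
\widehat\sigma=\arg\min_{\sigma}\sum_{i=1}^n\|X_i-X'_{\sigma(i)}\|^2=\arg\max_{\sigma}\sum_{i=1}^n X_i^TX'_{\sigma(i)} .
\end{equation}
As in \cite[Section 4]{potd}, the empirical second-order displacement matrix is
\[
\hS=\frac1n\sum_{i=1}^n\big(X_i-X'_{\widehat\sigma(i)}\big)\big(X_i-X'_{\widehat\sigma(i)}\big)^T .
\]
We write $\widehat\lambda_1\ge\dots\ge\widehat\lambda_p$ for its eigenvalues and $\hV_r$ for the matrix of its first $r$ eigenvectors. When $\B$ has orthonormal columns, the error is $\|\sin(\B,\hV_r)\|_F^2=r-\|\hV_r^T\B\|_F^2$.

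The general theory of transport map estimation gives rates whose exponents deteriorate with $p$ \cite{hr,mbnw}. In the spiked transport model, Niles-Weed and Rigollet \cite{nwr} avoid this by optimizing over low-dimensional projections before transporting. Zeng and Bura \cite{zb} prove consistency of a different SDR method based on conditional transport. The assignment (\ref{eq:ot}) has been analyzed in high dimension when a correspondence between the samples is planted \cite{knw}, but our samples are independent. We know of no earlier guarantee for POTD with a polynomial sample size.

\section{Motivation and Methodology}

We begin with a heuristic, which the proofs do not use. The scores $X_i^TX_j'$ are roughly $\cN(0,p)$, and the matching selects scores near $\sqrt{2p\log n}$. The coordinates $u=\B^TX_i$ and $v=\B^TX_j'$ contribute only $u^Tv=O_p(1)$ to a score. At that height, such a shift multiplies the Gaussian density by about $\exp(\beta u^Tv)$, where
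\[
\beta=\sqrt{2\log n/p}\,.
\]
Expanding the exponential suggests that a difference between the $k$th moments of the classes changes $\hS$ by an amount of order $\beta^{k-1}$. The sampling noise should have operator norm of order $\sqrt{p/n}$. The two are equal near the thresholds in (\ref{eq:main}).

The difficulty is that the signal can be an arbitrarily high power of $p^{-1/2}$, whereas the extreme-value approximation above is only logarithmically accurate. Moreover, the summands of $\hS$ depend on each other through a global optimization problem. We proceed in four steps.

First, we show that with high probability every matched score exceeds a level that is exceeded only polylogarithmically often in each row (Lemma~\ref{lem:loc}). For independent costs, results of this type are known \cite{fs}. Our proof adapts the exchangeability argument that yields a Beta law in scenario optimization \cite{cg}.

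Second, we bound expected derivatives of any function of these large scores (Lemma~\ref{lem:der}). This controls an iterated cumulant expansion, of the kind used in \cite{barbour,kkp}, for the joint moments of the matched pairs (Lemma~\ref{lem:exp}). All terms of lower order than the signal cancel exactly by symmetry. Logarithmic accuracy is then enough for the first surviving term.

Third, we evaluate that term (Lemma~\ref{lem:star}). Its concentration follows from a negative correlation property of optimal assignments (Lemma~\ref{lem:neg}). We derive this property from the four-point inequality of discrete convex analysis \cite{hm}.

Finally, the trace method of F\"uredi and Koml\'os \cite{fk} bounds the noise. The eigenvectors then behave as in the classical spiked random matrix models \cite{bbp,bgn}.

\textbf{Estimation of structure dimension.}
The analysis places all but $r$ eigenvalues of $\hS$ in an interval of length $\{8+o_p(1)\}\sqrt{p/n}$. This suggests the estimate
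\begin{equation}\label{eq:rhat}
\widehat r=\#\big\{i:\ \widehat\lambda_i>\widehat\lambda_{\lceil p/2\rceil}+9\sqrt{p/n}\,\big\}.
\end{equation}

\section{Theoretical results}

All limits are taken as $p\to\infty$, under the following conditions.
\begin{description}
\item[(H.1)] $X\sim\cN(0,\mathbf I_p)$ and $\PP(Y=1\mid X)=\{1+g(\B^TX)\}/2$. The columns of $\B\in\RR^{p\times r}$ are an orthonormal basis of $\cS_{Y|X}$. The integer $r\ge1$ and the measurable function $g:\RR^r\to[-1,1]$ do not depend on $p$.
\item[(H.2)] $\PP(Y=1)=1/2$. The data are $n$ draws from each class, all independent.
\item[(H.3)] $p^{1+\delta}\le n\le p^{1/\delta}$ for some fixed $\delta\in(0,1/2)$.
\end{description}
Error-free labels correspond to $|g|=1$ and are allowed.

Let $Z\sim\cN(0,\mathbf I_r)$, and let $g=\sum_{k\ge1}g_k$ be the decomposition of $g$ into Hermite polynomials of degree $k$. Put
\[
\Lambda_k=\EE\{\nabla g_k(Z)\nabla g_k(Z)^T\},\qquad \cS_k=\cS(\Lambda_1+\dots+\Lambda_k),\qquad \cS_0=\{0\}.
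\]
Thus $\cS_k$ is the smallest subspace on which $g_1,\dots,g_k$ depend. It is the part of the central subspace that is visible in the conditional moments of order at most $k$. In particular, $\cS_1$ and $\cS_2$ are the targets of SIR and SAVE. Since $g$ does not depend on a proper subspace alone, there is a smallest integer $K$ with $\cS_K=\RR^r$.

The quadratic form $\Lambda_k$ is positive definite on $\cS_k\cap\cS_{k-1}^\perp$. Diagonalizing it there for every $k$ gives an orthonormal basis $b_1,\dots,b_r$ of $\RR^r$. The \emph{order} of $b_i$ is the integer $k_i$ with $b_i\in\cS_{k_i}\cap\cS_{k_i-1}^\perp$, and its \emph{strength} is $\omega_i=b_i^T\Lambda_{k_i}b_i>0$. We list the vectors by increasing order, and within each order by decreasing strength. Their signal-to-noise ratios are
\[
\vartheta_i=\omega_i\,\beta^{k_i-1}\sqrt{n/p}\,.
\]

POTD is equivariant under rotations, so we take $\B b_i$ to be the $i$th coordinate vector $\bm e_i$. Let $\bar\lambda$ be the average of the last $p-r$ diagonal entries of $\hS$, and write
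\[
D=\frac12\sqrt{\frac np}\,\big(\hS-\bar\lambda\,\mathbf I_p\big)=\begin{pmatrix}\Theta&N^T\\ N&G\end{pmatrix},\qquad \Theta\in\RR^{r\times r}.
\]
Our first theorem says that $D$ behaves like a Wigner matrix with spikes $\vartheta_1,\dots,\vartheta_r$. The proofs are in the Supplementary Material.

\begin{theorem}\label{thm1}
Under (H.1)--(H.3), the following statements hold.
\begin{itemize}
\item[(a)] $\Theta_{ab}=\sqrt{\vartheta_a\vartheta_b}\,\{\delta_{ab}+o_p(1)\}+o_p(1)$ for $1\le a,b\le r$.
\item[(b)] The operator norm of $G$ satisfies $\|G\|\le2+o_p(1)$.
\item[(c)] For each fixed $m\ge0$, $N^TG^mN\to(\mathbf I_r+\Lambda_1)\int_{-2}^2x^m\frac{\sqrt{4-x^2}}{2\pi}\,dx$ in probability.
\end{itemize}
\end{theorem}

Meng et al.\ motivated POTD by likening displacements to the normal vectors used by principal support vector machines \cite{psvm}. Part (a) makes a version of this precise: the spikes come from the outer products of the gradients of the regression function, taken one Hermite degree at a time.

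\begin{theorem}\label{thm2}
Under (H.1)--(H.3), for $i=1,\dots,r$,
\begin{equation}\label{eq:overlap}
\|\hV_r^T\bm e_i\|^2=(1-\vartheta_i^{-2})_++o_p(1).
\end{equation}
If $K\ge2$, the error is given by (\ref{eq:main}). If $K=1$, then $r=1$ and $\|\sin(\B,\hV_1)\|_F^2=\{1+\omega_1+o_p(1)\}\vartheta_1^{-2}$. Finally, if $\vartheta_r\to\infty$, the estimate (\ref{eq:rhat}) satisfies $\PP(\widehat r=r)\to1$.
\end{theorem}

Define the critical sample sizes
\[
n_i^*=\frac{p^{k_i}}{\omega_i^2\,(2k_i\log p)^{k_i-1}} .
\]
Since $\vartheta_i^2=(n/n_i^*)\{\log n/(k_i\log p)\}^{k_i-1}$, Theorem~\ref{thm2} has the following consequence.

\begin{corollary}
Assume (H.1)--(H.3). If $n/n_i^*\to\alpha\in[0,\infty]$, then $\|\hV_r^T\bm e_i\|^2\to(1-1/\alpha)_+$ in probability. POTD estimates $\cS_{Y|X}$ consistently if and only if $n(\log p)^{K-1}/p^K\to\infty$.
\end{corollary}

\section{Examples}

\textbf{Error-free labels.}
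Table~\ref{tab} gives three models in which all directions share one threshold. Here $\varphi$ is the standard normal density and $c$ is the upper quartile of $\cN(0,1)$. For $g(u)=\sign(u_1\cdots u_r)$, the first nonzero Hermite component is $(2/\pi)^{r/2}u_1\cdots u_r$. For $g(u)=\sign(|u_1|-c)$, it is $2c\varphi(c)(u_1^2-1)$.

\begin{table}[h]
\centering
\caption{Order, strength and critical sample size.}\label{tab}
\begin{tabular}{lccc}
\toprule
$g(u)$ & $k$ & $\omega$ & $n^*$\\
\midrule
$\sign(|u_1|-c)$ & $2$ & $16c^2\varphi(c)^2$ & $p^2/(4\omega^2\log p)$\\
$\sign(u_1u_2)$ & $2$ & $4/\pi^2$ & $\pi^4p^2/(64\log p)$\\
$\sign(u_1\cdots u_r)$, $r\ge3$ & $r$ & $(2/\pi)^r$ & $(\pi/2)^{2r}p^r/(2r\log p)^{r-1}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Labels with errors.}
If each label is flipped independently with probability $\varepsilon<1/2$, then $g$ becomes $(1-2\varepsilon)g$. The orders are unchanged, and every $n_i^*$ is multiplied by $(1-2\varepsilon)^{-4}$.

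\textbf{Several orders.}
Let $g(u)=\{\sign(u_1)+\sign(u_2u_3)+\sign(u_4u_5u_6)\}/3$ and $n=\lceil p^\kappa\rceil$. POTD recovers one direction for $1<\kappa<2$, three for $2<\kappa<3$, and all six for $\kappa>3$.

\section*{Broader Impact}

An empirical transport plan can identify low-dimensional structure long before it estimates the transport map. For POTD with Gaussian predictors, we have determined when this happens. The result also gives a caution for practice. A direction of high order is missed until its threshold is reached, so a flat POTD spectrum does not show that the remaining directions are irrelevant.

Our theorems are asymptotic, and the proof gives only logarithmic rates for some of the relative errors. They assume balanced classes and a known predictor covariance. We have not treated standardization by the sample covariance, unequal sample sizes, more than two classes, non-Gaussian predictors, or Sinkhorn regularization. It would be particularly useful to know how far regularization can lower the exponent $K$.

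\clearpage
\appendix
\section*{Supplementary Material}

\section{Technical Lemmas}

\textbf{Notation.}
Let $Q$ be the standard normal tail function and $\He_m$ the monic Hermite polynomial of degree $m$. Set
\[
\ell=\log p,\qquad \tau=\sqrt{2\log n},\qquad \eta=p^{-1/4},\qquad \epsilon=n^{-6},\qquad t_0=\tau-\frac{16\log\log n}{\tau}.
\]
We take $p$ large. The symbol $\LL$ denotes $\ell^C$, where $C$ may change from line to line. Constants $C,c>0$ depend only on $g$, $\delta$ and quantities declared to be fixed. Note that $Q(t_0-2/\tau)\le\LL/n$.

Let $\Xi_{ij}$ be additional independent standard normal variables, and put
\[
A_{ij}=X_i^TX_j'/\sqrt p+\epsilon\,\Xi_{ij}.
\]
The added noise gives $A$ a smooth density, and Lemma~\ref{lem:loc} shows that it does not alter the matching. We regard $e=(i,j)$ as an edge between row $i$ and column $j$. Let $P=P(A)$ be the indicator matrix of the matching, of any size, that maximizes $\sum_eP_e(A_e-t_0)$ using only edges with $A_e>t_0$. Ties are broken by a fixed rule. A function $\Phi(A)$ is \emph{censored} if it depends only on the entries $\max(A_e,t_0)$. Every function of $P$ is censored.

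A Gaussian array with at most $n$ entries per row is \emph{regular} if it has three properties: its rows are independent; its means are at most $\eta$ in absolute value; and its covariance is at least $\epsilon^2\mathbf I$ and within $\eta$ of the identity in every entry.

We will track a set of coordinates $I\supseteq\{1,\dots,r\}$ with $|I|\le\ell^2$. Let $u_i$ and $v_j$ be the restrictions of $X_i$ and $X_j'$ to $I$, with laws $\mu$ and $\nu$. These laws have densities $1\pm g\le2$ with respect to the standard Gaussian law. The untracked coordinates are independent standard normal variables.

Outside an event of probability $\exp(-p^c)$, all $u_i$ and $v_j$ have norm at most $p^{1/8}$. On the same event, the Gram matrix of the untracked parts of each sample, divided by $p$, is entrywise within $\eta/2$ of the identity. Then $A$ is regular given all $X_j'$ and $u_i$, and $A^T$ is regular given all $X_i$ and $v_j$. Every sum below has at most $e^{\LL}$ terms, each with second moment at most $e^{\LL}$. By the Cauchy--Schwarz inequality, the exceptional event contributes $\exp(-p^c)$ to expectations, and we omit such terms.

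\begin{lemma}\label{lem:loc}
With probability tending to one, $P$ is the permutation matrix of $\widehat\sigma$.
\end{lemma}

\begin{proof}
\emph{Step 1: tails of a regular row.} For a regular row $\xi$ and numbers $\phi_b\ge0$,
\begin{equation}\label{eq:slepian}
\begin{gathered}
\PP(\xi_b>\phi_b)\le CQ(\phi_b)+n^{-8},\\
\PP(\xi_b\le\phi_b\text{ for all }b)\le C\exp\Big\{-c\sum_bQ(\phi_b)\Big\}+e^{-p^c}.
\end{gathered}
\end{equation}
Indeed, $Q(3\tau)\le n^{-9}$, so we may discard indices with $\phi_b>3\tau$. For the others, $Q(\phi_b\pm1/\tau)$ is comparable with $Q(\phi_b)$, which gives the first bound. For the second, use Slepian's inequality: increasing Gaussian covariances at fixed variances increases orthant probabilities. We may therefore replace $\xi_b-\EE\xi_b$ by $\sqrt\eta Z_0+(\mathrm{Var}\,\xi_b-\eta)^{1/2}Z_b$, with independent standard normal $Z$'s. Unless $\sqrt\eta Z_0<-1/(2\tau)$, the event then forces $Z_b\le\phi_b+1/\tau$ for all $b$.

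\emph{Step 2: adding a column.} Let $\varsigma(x)=x$ for $x\ge t_0$, and $\varsigma(x)=t_0-\{1-e^{\tau(x-t_0)}\}/\tau$ for $x<t_0$. This function is strictly increasing, with $\varsigma(x)\ge x$ and $\varsigma(x)>t_0-1/\tau$. In Steps 2--4, edges have weights $\varsigma(A_e)$. Optimal matchings of a given size are almost surely unique.

Put $m=n-1$ and $t=4\log\log n$. Let $F_0$, $F_1$ and $F_2$ be the largest weights of a matching of size $m$ in the leading $m\times m$, $m\times n$ and $n\times n$ blocks. Let $\mathcal H$ be generated by the observations and the noise that define the $m\times m$ block. Then
\[
F_1-F_0=\max_{b\le m}\{\varsigma(A_{bn})-\phi_b\}_+
\]
for some $\mathcal H$-measurable numbers $\phi_b$. Set $\varrho=\PP(F_1=F_0\mid\mathcal H)$.

Adjoin $l$ fresh columns, generated by new observations and new noise. They are i.i.d.\ given $\mathcal H$. If none of them improves the optimum alone, they do not improve it together. To see this, take the symmetric difference of the old optimum and any competitor. Its components are alternating cycles and paths, each containing at most one fresh column, and switching any one component gives an admissible matching. So no component has a positive gain.

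By exchangeability, the optimal set of $m$ columns out of $m+l$ is uniformly distributed. Hence $\EE\varrho^l=\binom{m+l}{l}^{-1}$ for every $l$, and $\varrho$ has the $\mathrm{Beta}(1,m)$ law. In particular, $\PP(\varrho\le n^{-2})\le1/n$.

Suppose $\varrho>n^{-2}$. Then all $\phi_b>t_0-1/\tau\ge\tau/2$. Since $\varsigma(x)\ge x$, the second bound in (\ref{eq:slepian}) gives $\sum_bQ(\phi_b)\le C\log n$. A gain larger than $t/\tau$ requires $A_{bn}>\phi_b+t/\tau$ for some $b$, because this level exceeds $t_0$. Using $Q(\phi+x)\le e^{-\phi x}Q(\phi)$, we obtain
\[
\PP(F_1-F_0>t/\tau)\le Ce^{-t/2}\log n+o(1)=o(1).
\]

\emph{Step 3: adding a row.} Apply the same argument to fresh rows adjoined to the $m\times n$ block, keeping the matching size equal to $m$. For the decomposition into components, assign the unused column to a dummy row of weight zero. Both matchings then cover all columns and the dummy row, so each path joins one fresh row to one old row. This gives $\PP(F_2-F_1>t/\tau)=o(1)$.

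\emph{Step 4: the last edge.} Let $F_{0,a}$ be the optimum after deleting row $n$ and column $a$. Each $F_2-F_{0,a}$ has the law of $F_2-F_0$. By Markov's inequality, with probability $1-o(1)$ the $\lceil n/2\rceil$ columns with the largest $F_{0,a}$ all satisfy $F_{0,a}\ge F_2-2t/\tau$. This set of columns does not depend on row $n$. Since $nQ(\tau-t/\tau)\to\infty$, (\ref{eq:slepian}) shows that one of them has $A_{na}>\tau-t/\tau$ with probability $1-o(1)$. The weight $F$ of the best perfect matching then satisfies
\[
F-F_2\ge\tau-3t/\tau>t_0 .
\]
Every edge of that matching has weight at least $F-F_2$, so $\varsigma(A_e)=A_e$ on it. The largest weight of a matching of size $j$ is concave in $j$, by the usual augmenting path argument. Hence all its increments exceed $t_0$. Since $A\le\varsigma(A)$, it follows that $P$ is this perfect matching and that it is optimal for $A$.

\emph{Step 5: removing the noise.} Suppose the two best permutations for $A$ have values within $n^{-4}$. Then for some $i$ and $a\ne b$, the difference $A_{ia}-A_{ib}$ lies within $n^{-4}$ of a number determined by the other rows. By regularity and a union bound, this has probability $O(1/n)$. With probability $1-o(1)$, the noise changes the value of every permutation by at most $n\epsilon\ell=o(n^{-4})$. So it does not change the optimum.
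\end{proof}

For a multiset $H$ of edges, write $H_e$ for the multiplicities, $|H|=\sum_eH_e$, and $\partial^H=\prod_e(\partial/\partial A_e)^{H_e}$. Derivatives of a bounded function $\Phi$ are distributional. Thus $\EE(W\partial^H\Phi)$ is defined by moving the derivatives onto the smooth weight $W$ and the density of $A$. Fix a smooth cutoff $\chi:\RR\to[0,1]$ that vanishes below $t_0-2/\tau$, equals one above $t_0-1/\tau$, and satisfies $|\chi^{(b)}|\le(C\tau b^2)^b$ for $b\ge1$. A rescaled primitive of $\exp[-1/\{x(1-x)\}]$ will do. Put
\[
w_m(x)=(x-d/dx)^m\chi(x),\qquad w_H=\prod_{e:H_e>0}w_{H_e}(A_e).
\]

\begin{lemma}\label{lem:der}
Let $A$ be a regular array and let $\Phi$ be censored, with $|\Phi|\le1$. Suppose that $\Phi=0$ unless $A_e\ge t_0$ for all $e$ in a set $R$. Let $|R|,|H|\le\ell^3$, and let $m$ be the number of distinct edges in $R\cup H$. Then
\begin{equation}\label{eq:der}
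|\EE\,\partial^H\Phi|\le\LL^{|H|+m}\,n^{-m}.
\end{equation}
If $|R|$ and $|H|$ are fixed, then also
\begin{equation}\label{eq:der2}
\EE\,\partial^H\Phi=\EE(\Phi\,w_H)+O(\LL\eta\,n^{-m}).
\end{equation}
\end{lemma}

\begin{proof}
Put $h=|H|$. A \emph{weight on $S$} is a product $W=\prod_{e\in S}A_e^{a_e}\chi^{(b_e)}(A_e)$, and its degree is $\sum_e(a_e+b_e)$. For $0\le k\le h$, let $\cN(k,s)$ be the largest value of $n^s|\EE(W\partial^{H'}\Phi)|$, where $|S|=s$, the multiset $H'$ is supported in $S$ with $|H'|=k$, and $W$ is a weight on $S$ of degree at most $h-k$.

We start from the crude bound
\begin{equation}\label{eq:crude}
\cN(k,s)\le\epsilon^{-k}\LL_0^{h+s}\qquad(s\le2\ell^4),
\end{equation}
where $\LL_0$ is a fixed power of $\ell$. To prove it, write $A$ as the sum of $\epsilon\Xi$ and an independent Gaussian array, and integrate by parts in $\Xi$. This gives $\Phi$ times derivatives of $W$, Hermite polynomials in $\Xi$, and a factor at most $\epsilon^{-k}$. Consider the region where $|A_e|,|\Xi_e|\le\ell^5$ for all $e\in S$. There the integrand is at most $\epsilon^{-k}\LL^{h}$, and it vanishes unless $A_e\ge t_0-2/\tau$ for all $e\in S$. Also, the density of $(A_e)_{e\in S}$ is at most twice the standard one in this region, since $\eta\LL\to0$. So the integrand is nonzero with probability at most $(\LL/n)^s$. The complement of the region has probability at most $\exp(-\ell^{10}/3)$ and is handled by the Cauchy--Schwarz inequality. The same argument shows that $\EE|W|\le\LL n^{-s}$ for any product $W$ of a fixed number of factors $w_j(A_e)$, with fixed indices $j$, on $s$ distinct edges.

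Write $\mathbf I+\mathcal E$ for the covariance of $A$. Let $e\in H'$ and $H''=H'-e$. Gaussian integration by parts gives
\begin{align}\label{eq:stein}
\EE(W\partial^{H'}\Phi)={}&\EE\{(A_eW-\partial_eW)\partial^{H''}\Phi\}-(\EE A_e)\,\EE(W\partial^{H''}\Phi)\nonumber\\
&-\sum_{e'}\mathcal E_{ee'}\,\EE\{(\partial_{e'}W)\partial^{H''}\Phi+W\partial_{e'}\partial^{H''}\Phi\}.
\end{align}
Only the at most $n$ edges $e'$ in the row of $e$ occur. If $e'\notin S$, then $\partial_{e'}W=0$. In that case we may also insert $\chi(A_{e'})$ into the last term, because $\partial_{e'}\Phi$ is supported in $\{A_{e'}\ge t_0\}$. Therefore, for $k\ge1$,
\[
\cN(k,s)\le(h+2)(1+\eta+\eta s)\,\cN(k-1,s)+\eta s\,\cN(k,s)+\eta\,\cN(k,s+1).
\]
As $\eta s\to0$, this implies $\cN(k,s)\le4h\,\cN(k-1,s)+2\eta\,\cN(k,s+1)$. Iterate until $k=0$ or until the second term has been used $J=\lceil\ell^4\rceil$ times, and then apply (\ref{eq:crude}). For $1\le k\le h$ and $s\le3\ell^3$, we get
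\[
\cN(k,s)\le(8h)^h\LL_0^{h+s}\Big\{\sum_{j\ge0}(4\eta\LL_0)^j+(4\eta\LL_0)^J\epsilon^{-h}\Big\}\le\LL^{h+s}.
\]

Now $\partial^H\Phi=W\partial^H\Phi$ for the weight $W=\prod_{e\in R\cup H}\chi(A_e)$, which proves (\ref{eq:der}). For (\ref{eq:der2}), apply (\ref{eq:stein}) $h$ times, each time keeping the first term. The other terms carry a factor $\eta$ and are covered by the bound on $\cN$.
\end{proof}

We write $\EE_i$ for expectation over row $i$ with the other rows held fixed.

\begin{lemma}\label{lem:neg}
Let the rows of an $n\times n$ matrix $A$ be i.i.d.\ with a density. Let $T_i=\sum_aP_{ia}h_a(A_{i1},\dots,A_{in})$ be square integrable, where the $h_a$ are measurable functions. Then
\[
\EE\Big\{\sum_{i=1}^n(T_i-\EE_iT_i)\Big\}^2\le n\,\EE T_1^2 .
\]
\end{lemma}

\begin{proof}
It is enough to show that the terms $i=1,2$ have nonpositive covariance. Fix rows $3,\dots,n$. When the first two rows are $x$ and $y$, let $F(x,y)$ be the optimal value and $\pi(x,y)$ the first row of $P$. The function $F$ is symmetric. It is the value of a perfect matching problem, after padding $A-t_0$ with $n$ zero rows and $n$ zero columns.

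Superimpose optimal perfect matchings for the pairs of rows $(x,y)$ and $(z,o)$. The alternating path that starts at $x$ ends at $z$ or at $o$. Exchanging the edges along it gives
\[
F(x,y)+F(z,o)\le\max\{F(x,z)+F(y,o),\ F(x,o)+F(y,z)\}.
\]
Equivalently, the symmetric function $U(x,y)=F(x,o)+F(y,o)-F(x,y)$ satisfies
\begin{equation}\label{eq:ultra}
U(x,y)\ge\min\{U(x,z),U(z,y)\}.
\end{equation}
For almost every $(x,y,o)$, the function $U$ is affine near $(x,y)$. Its two partial gradients are $\pi(x,o)-\pi(x,y)$ and $\pi(y,o)-\pi(y,x)$. If both were nonzero, there would be nearby $x',y'$ for which $U(x,y')$, $U(y',x')$ and $U(x',y)$ all exceed $U(x,y)$. Two applications of (\ref{eq:ultra}) rule this out. Writing $T(x,y)$ for $T_1$, we conclude that
\begin{equation}\label{eq:acyc}
\{T(x,y)-T(x,o)\}\{T(y,x)-T(y,o)\}=0\quad\text{almost everywhere}.
\end{equation}

Take $x,y,o$ to be independent rows, and let $T(x,y)=\EE T+\alpha(x)+\gamma(y)+\rho(x,y)$ be the Hoeffding decomposition. The expectation of (\ref{eq:acyc}) is $\EE\gamma(o)^2+\EE\{\rho(x,y)\rho(y,x)\}=0$. Since $T_1-\EE_1T_1=\alpha(x)+\rho(x,y)$ and $T_2-\EE_2T_2=\alpha(y)+\rho(y,x)$, their covariance is $-\EE\gamma^2\le0$.
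\end{proof}

We now return to the array $A$ built from the data.

\begin{lemma}\label{lem:star}
Fix integers $s\ge0$, $m_0\ge0$ and $m_1,\dots,m_s\ge1$, and put $h=m_0+\dots+m_s$. Let
\[
T_i=\sum_{a_0,\dots,a_s\ \mathrm{distinct}}P_{ia_0}\prod_{j=0}^sw_{m_j}(A_{ia_j}).
\]
Then $\tau^{-h}n^{-1}\sum_iT_i\to(-1)^ss!$ in $L^2$. The same holds with rows and columns interchanged.
\end{lemma}

\begin{proof}
The bound on $\EE|W|$ in the proof of Lemma~\ref{lem:der} gives $\EE T_1^2\le\LL$. Given the second sample, the rows are i.i.d. By Lemma~\ref{lem:neg}, it suffices to show that $\tau^{-h}\EE_1T_1\to(-1)^ss!$ in $L^2$.

Fix the second sample and the other rows. Let $\psi_a-t_0\ge0$ be the loss in the optimal value of those rows when column $a$ is deleted. Row $1$ is matched to $a$ exactly when $A_{1a}-\psi_a$ is positive and is the largest of these differences. Condition also on $u_1$, so that row $1$ is regular. By (\ref{eq:der2}), the expectation of $T_1$ equals
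\begin{equation}\label{eq:starsum}
\sum_{a_0,\dots,a_s\ \mathrm{distinct}}\EE\,\partial_{1a_0}^{m_0}\cdots\partial_{1a_s}^{m_s}P_{1a_0}
\end{equation}
up to $O(\LL\eta)$. Interpolate the mean and covariance of row $1$ linearly to $0$ and $\mathbf I$. The row stays regular. The derivative of (\ref{eq:starsum}) along this path is a sum of terms with one or two further derivatives and coefficients at most $\eta$. By (\ref{eq:der}), it is $O(\LL\eta)$. So we may evaluate (\ref{eq:starsum}) for a standard normal row.

For $t\ge0$ put
\[
y_a=t+\psi_a,\qquad x_a=-\log\{1-Q(y_a)\},\qquad \lambda_a=-dx_a/dt,\qquad x(t)=\sum_ax_a .
\]
For a standard row shifted by a vector $z$,
\[
\EE P_{1a}=\int_0^\infty\varphi(y_a-z_a)\prod_{b\ne a}\{1-Q(y_b-z_b)\}\,dt .
\]
Differentiating at $z=0$ shows that (\ref{eq:starsum}) equals
\begin{equation}\label{eq:integral}
(-1)^s\int_0^\infty\sum_{\mathrm{distinct}}\He_{m_0}(y_{a_0})\lambda_{a_0}\prod_{j=1}^s\He_{m_j-1}(y_{a_j})\lambda_{a_j}\ e^{-x(t)}\,dt .
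\end{equation}
All $y_a\ge t_0\to\infty$. Hence, uniformly, each summand is
\[
\{1+o(1)\}\,y_{a_0}^{m_0}\lambda_{a_0}\prod_{j=1}^sy_{a_j}^{m_j}x_{a_j},
\]
and $\max_ax_a\le\LL/n$. Since $\sum_a\lambda_a=-x'(t)$, the integral in (\ref{eq:integral}) is at least $t_0^h\{\int_0^{x(0)}x^se^{-x}dx-o(1)\}$.

For the upper bound, fix $\kappa>0$. The terms in which all $y_{a_j}\le(1+\kappa)\tau$ contribute at most $\{1+o(1)\}\{(1+\kappa)\tau\}^h\int_0^{x(0)}x^se^{-x}dx$. The Gaussian tail bound gives
\[
\sum_ay_a^hx_a\mathbf 1\{y_a>(1+\kappa)\tau\}\le n^{-\kappa},\qquad
\sum_a\int_0^\infty y_a^h\lambda_a\mathbf 1\{y_a>(1+\kappa)\tau\}\,dt\le n^{-\kappa}.
\]
As $(1+x)^se^{-x}$ is bounded and integrable, the other terms contribute $O(\LL n^{-\kappa})$. Since $\kappa$ is arbitrary, we have, uniformly in $\psi$,
\[
\tau^{-h}\EE_1T_1=(-1)^s\int_0^{x(0)}x^se^{-x}\,dx+o(1).
\]
The case $s=h=0$ says that row $1$ is unmatched with conditional probability $e^{-x(0)}+o(1)$. By Lemma~\ref{lem:loc}, $x(0)\to\infty$ in probability. Bounded convergence completes the proof. The statement for columns follows by exchanging the classes.
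\end{proof}

\textbf{Diagrams.}
For a function $f(u,v)$ and an edge $e=(i,j)$, write $f(e)=f(u_i,v_j)$, $\Gamma_e=u_i^Tv_j$, and
\[
\hpi f=\frac1n\sum_eP_ef(e).
\]
For a polynomial $F$ in the $u_i$ and $v_j$, define $c_H(F)$ by the formal power series
\begin{equation}\label{eq:cH}
\sum_Hc_H(F)\,J^H=\frac{\EE\{F\exp(\sum_eJ_e\Gamma_e)\}}{\EE\exp(\sum_eJ_e\Gamma_e)} .
\end{equation}
Thus $c_H(F)\prod_eH_e!$ is the joint cumulant of $F$ and the variables $\Gamma_e$, $e\in H$.

Given $f_1,\dots,f_q$, a \emph{diagram} consists of edges $e_1,\dots,e_q$, called roots, and a multiset $H$ of edges, such that every connected component of their union contains a root. Its \emph{value} is
\[
n^{-q}\,p^{-|H|/2}\ c_H\Big(\prod_lf_l(e_l)\Big)\ \EE\,\partial^H\prod_lP_{e_l}.
\]
The components induce a partition $\cP$ of $\{1,\dots,q\}$. By independence and (\ref{eq:cH}), the coefficient $c_H$ is the product of the corresponding coefficients of the components. Let $M(\cP,h)$ be the total value of the diagrams with partition $\cP$ and $|H|=h$.

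\begin{lemma}\label{lem:exp}
Let $q\le\ell^{3/2}$ and $L=\lceil\ell^2\rceil$. Let $f_1,\dots,f_q$ be polynomials of degree at most two, each with coefficients of total absolute value at most $4$. Then
\begin{equation}\label{eq:exp}
\EE\prod_{l=1}^q\hpi f_l=\sum_{\cP}\sum_{h<L}M(\cP,h)+O(p^{-L/3}).
\end{equation}
If $j$ indices lie outside the blocks of size two of $\cP$, then
\begin{equation}\label{eq:Mbound}
|M(\cP,h)|\le n^{|\cP|-q}\,p^{-h/2}\,\LL^{j+h}\prod_{\{l,l'\}\in\cP}\max\big\{1,|\EE_{\mu\otimes\nu}f_lf_{l'}|\big\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{One vertex.} Write $u^{(c)}$ for coordinate $c$ of $u\sim\mu$. Let $u^\alpha$ be a nonconstant monomial and $\Psi$ a smooth function, and let $|\alpha|,m\le3L$. Then
\begin{equation}\label{eq:onestep}
\EE\{u^\alpha\Psi(u)\}=\sum_{k<m}\frac1{k!}\sum_{c_1,\dots,c_k\in I}\cum(u^\alpha,u^{(c_1)},\dots,u^{(c_k)})\,\EE\,\partial_{c_1}\cdots\partial_{c_k}\Psi(u)+\mathrm{Rem},
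\end{equation}
where
\[
|\mathrm{Rem}|\le\LL^{|\alpha|+m}\,\EE\Big\{(1+\|u\|)^{|\alpha|+m}\max_{0\le t\le1}\ \max_{c_1,\dots,c_m}|\partial_{c_1}\cdots\partial_{c_m}\Psi(tu)|\Big\}.
\]
Indeed, the generating function of the cumulants shows that the remainder is zero for polynomials of degree less than $m$. The moment--cumulant formula and H\"older's inequality bound each cumulant by $\LL^{|\alpha|+k}$. Taylor's formula at zero then gives the bound on the remainder. The same holds for $\nu$.

\emph{Iteration.} Fix the roots, and put $F=\prod_lf_l(e_l)$ and $\Phi=\prod_lP_{e_l}$. We have $A=A^0+\Gamma/\sqrt p$, where $A^0$ is independent of the tracked coordinates. The function $\bar\Phi(M)=\EE\Phi(A^0+M)$ is smooth, and $\EE(F\Phi)=\EE\{F\bar\Phi(\Gamma/\sqrt p)\}$.

Expand $F$ into monomials. Consider a term $\EE\{F'\partial^H\bar\Phi(\Gamma/\sqrt p)\}$, where $F'$ is a nonconstant monomial and $|H|<L$. Apply (\ref{eq:onestep}), with $m=L-|H|$, to the first vertex whose variables occur in $F'$. If this vertex is row $i$, the chain rule replaces $\partial_c$ by $p^{-1/2}\sum_jv_j^{(c)}\partial_{ij}$. Columns are treated in the same way. Each resulting term either has a larger $H$, or has the same $H$ and fewer vertices in its monomial. So the procedure ends. Every new edge meets a vertex already present, so only diagrams occur.

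The outcome is a linear combination of the terms $p^{-|H|/2}\EE\,\partial^H\Phi$ with $|H|<L$, plus remainders with exactly $L$ derivatives. The coefficients do not depend on $\bar\Phi$, and the remainders vanish if $\bar\Phi$ is replaced by a polynomial of degree less than $L$. Testing on monomials determines the coefficients by induction on $|H|$. They are therefore the $c_H(F)$ of (\ref{eq:cH}).

\emph{Remainder.} Along one branch of the procedure, the degrees $|\alpha|$ sum to at most $2q+L$. For a given initial monomial and a given final $H$, there are at most $2^{2q+2L}(L|I|)^L$ branches. Hence the total coefficient of $H$ in the remainder, including moments of the remaining variables, is at most $\LL^Lp^{-L/2}$.

When all tracked vectors have norm at most $p^{1/8}$, the derivatives of $\bar\Phi$ are evaluated at matrices with entries at most $\eta$ in absolute value. There (\ref{eq:der}) bounds them by $\LL^Ln^{-m}$, where $m$ is the number of distinct edges of the diagram. A diagram with $b$ components has at most $m+b$ vertices, so its isomorphism type occurs at most $n^{m+b}$ times. There are at most $\LL^L$ types, and $b\le q$. After multiplication by $n^{-q}$, the remainder is at most $\LL^Lp^{-L/2}\le p^{-L/3}$.

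\emph{The bound (\ref{eq:Mbound}).} Call a component \emph{bare} if it has exactly two roots and no edge of $H$. Its roots must coincide for the value to be nonzero, because $P$ is a matching. Its coefficient is then $\EE_{\mu\otimes\nu}f_lf_{l'}$. At most $h$ blocks of size two are not bare, and there are at most $(q+1)^h$ ways to choose them.

Fix this choice, with $t$ bare blocks, and fix the rest of the diagram. The rest has at most $j+2h$ roots and, say, $m$ distinct edges. Its coefficient is at most $\LL^{j+h}$, again by the moment--cumulant formula. Now sum $\prod_lP_{e_l}$ over all admissible positions of the bare components. The result is $n^t$ times a censored function with values in $[0,1]$. By (\ref{eq:der}), its expected derivative is at most $n^{t-m}\LL^{j+h}$. The rest of the diagram has at most $\LL^{j+h}$ isomorphism types, each occurring at most $n^{m+|\cP|-t}$ times. Multiplying these bounds proves (\ref{eq:Mbound}).
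\end{proof}

The last lemma is the F\"uredi--Koml\'os count, in the form of \cite[Lemma 2.1.23]{agz}. The \emph{shape} of a walk is its equivalence class under relabeling of the vertices.

\begin{lemma}\label{lem:fk}
Consider closed walks with $q$ steps and $v$ distinct vertices, in which every edge used is used at least twice. Put $x=q-2v+2$. If $x>0$, there are at most $2^qq^{3x}$ shapes. If $x=0$, the walks traverse a tree, and the number of shapes is the Catalan number $C_{q/2}\le2^q$. There are no such walks with $x<0$.
\end{lemma}

\section{Proof of Theorem 1}

By Lemma~\ref{lem:loc}, we may replace $\widehat\sigma$ by $P$.

\begin{proof}[Proof of (a)]
For $a,b\le r<c$, put $f_{ab}=u^{(a)}v^{(b)}-\delta_{ab}u^{(c)}v^{(c)}$. By (H.2), the second moment matrices of the two classes add up to $2\mathbf I_p$. Expanding $\hS$ therefore gives
\[
\Theta_{ab}=-\frac12\sqrt{\frac np}\ \frac1{p-r}\sum_{c>r}\hpi(f_{ab}+f_{ba})+O_p(p^{-1/2}).
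\]
Let $k=\max(k_a,k_b)$ and $h=k-1$. We will prove that
\begin{equation}\label{eq:signal}
\EE(\hpi f_{ab}-\gamma_{ab}\beta^h)^2=o(\beta^{2h})+O(\LL/n)
\end{equation}
for a constant $\gamma_{ab}$, which equals $-\omega_a\delta_{ab}$ when $k_a=k_b$. The left side does not depend on $c$, so the bound also holds for the average over $c$. This implies (a), because $\beta^h\sqrt{n/p}=o(\sqrt{\vartheta_a\vartheta_b})$ when $k_a\ne k_b$. Exchanging the classes if necessary, assume $k_a=k$. Write $f=f_{ab}$ and take $I=\{1,\dots,r,c\}$.

\emph{Cancellation of the lower orders.} Let $\zeta_j=\EE\{g(Z)\He_j(Z)\}$, where $\He_j(Z)$ now denotes the Hermite tensor with leading term $Z^{\otimes j}$. Tensors on $\RR^r$ are extended by zero to $\RR^I$. Write $\zeta[a]$ for the slice of a symmetric tensor with first index $a$. Then
\[
(\Lambda_k)_{ab}=\langle\zeta_k[a],\zeta_k[b]\rangle/h!\,.
\]
Let $\Pi$ be the projection onto $\cS_{k-1}$. Let $\mu^\circ,\nu^\circ$ be the class laws obtained when $g$ is replaced by $\EE\{g(Z)\mid\Pi Z\}$, whose Hermite tensors are $\Pi^{\otimes j}\zeta_j$. These laws have the same moments as $\mu,\nu$ up to order $k-1$. At order $k$, the moments of $\mu-\mu^\circ$ and $\nu-\nu^\circ$ are $\Delta$ and $-\Delta$, where $\Delta=\zeta_k-\Pi^{\otimes k}\zeta_k$.

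Under $\mu^\circ$ and $\nu^\circ$, coordinates $a$ and $c$ are standard normal and independent of the others. If $a\ne b$, change the sign of coordinate $a$ in every vector. If $a=b$, interchange coordinates $a$ and $c$ in every vector. This preserves the joint law and $\Gamma$, and it changes the sign of $f$. Hence $\EE_{\mu^\circ,\nu^\circ}\{f(e)\Gamma^H\}=0$ for all $H$.

The polynomial $f(e)\Gamma^H$ has total degree $|H|+1$ in the $u_i$, and also in the $v_j$. So its expectation under $\mu,\nu$ vanishes too when $|H|<h$. By (\ref{eq:cH}),
\[
c_H(f(e))=0\quad(|H|<h),\qquad c_H(f(e))=\EE\{f(e)\Gamma^H\}\Big/\prod_{e'}H_{e'}!\quad(|H|=h).
\]

\emph{The first surviving order.} Define
\[
S=\frac1n\sum_e\sum_{|H|=h}c_H(f(e))\,P_e\,w_H .
\]
Write the sum over $H$ as $1/h!$ times a sum over ordered lists of $h$ edges, and split
\[
\EE\{f(e)\Gamma^H\}=(\EE_{\mu,\nu}-\EE_{\mu^\circ,\nu})\{f(e)\Gamma^H\}+(\EE_{\mu^\circ,\nu}-\EE_{\mu^\circ,\nu^\circ})\{f(e)\Gamma^H\}.
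\]
The first difference vanishes unless $e$ and all edges of $H$ lie in one row. If their columns are $j_0,j_1,\dots,j_h$, then, since $\Delta[c]=0$, it equals
\[
\big\langle\Delta[a],\ \EE_\nu\big(v_{j_0}^{(b)}\,v_{j_1}\otimes\dots\otimes v_{j_h}\big)\big\rangle .
\]
Group these terms by the partition of $\{0,\dots,h\}$ that records which columns coincide. The expectation is the product of the moments of $\nu$ over the blocks. If there are $s+1$ blocks, the matching sum of $n^{-1}P_ew_H$ is a statistic of Lemma~\ref{lem:star}, and equals $\tau^h\{(-1)^ss!+o(1)\}$ in $L^2$. The numbers $(-1)^ss!$ are exactly the coefficients in the formula for a cumulant in terms of moments. The second difference is handled in the same way, with edges in one column. Thus $\tau^{-h}S\to\gamma_{ab}$ in $L^2$, where
\[
h!\,\gamma_{ab}=\langle\Delta[a],\cum_k(\nu)[b]\rangle-\langle\cum_k(\mu^\circ)[a],\Delta[b]\rangle
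\]
and $\cum_k$ is the $k$th cumulant tensor.

Suppose $k_b=k$. We have $\cum_k(\nu)=\cum_k(\nu^\circ)-\Delta$. The slices $\cum_k(\nu^\circ)[b]$ and $\cum_k(\mu^\circ)[a]$ vanish unless $k=2$. When $k=2$ they equal $\bm e_b$ and $\bm e_a$, and their contributions cancel because $\Delta$ is symmetric. Also, $\Delta[a]=\zeta_k[a]$ and $\Delta[b]=\zeta_k[b]$. Hence $\gamma_{ab}=-(\Lambda_k)_{ab}=-\omega_a\delta_{ab}$.

\emph{Two moments.} Lemma~\ref{lem:exp} with $q=1$, together with (\ref{eq:der2}), gives
\[
\EE\,\hpi f=p^{-h/2}\{\EE S+O(\LL\eta)\}.
\]
For $q=2$, the connected diagrams contribute $O(\LL/n)$. A disconnected diagram vanishes unless each component has at least $h$ edges of $H$, and those with $|H|>2h$ contribute $O(\LL p^{-h-1/2})$. By (\ref{eq:der2}), the remaining diagrams give $p^{-h}$ times the vertex-disjoint terms of $\EE S^2$, up to $O(\LL\eta p^{-h})$. The other terms of $\EE S^2$ are indexed by connected graphs and sum to $O(\LL/n)$, by the bound on $\EE|W|$ in the proof of Lemma~\ref{lem:der}. Therefore
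\[
\EE(\hpi f)^2=p^{-h}\{\EE S^2+O(\LL\eta)\}+O(\LL/n).
\]
Since $\beta=\tau/\sqrt p$, these two identities prove (\ref{eq:signal}).
\end{proof}

\begin{proof}[Proof of (b)]
Put $z=u-v$. For $c\ne c'$, we have $D_{cc'}=\sqrt{n/p}\ \hpi(z^{(c)}z^{(c')}/2)$. For $c>r$, the entry $D_{cc}$ is the average over $c'>r$ of $\sqrt{n/p}\ \hpi[\{(z^{(c)})^2-(z^{(c')})^2\}/2]$.

Let $q$ be the largest even integer not exceeding $\ell^{3/2}$. Expand $\EE\,\mathrm{Tr}\,G^q$ as a sum over closed walks on $\{r+1,\dots,p\}$, averaging over one auxiliary index $c'$ for each loop. Each term involves at most $2q$ coordinates, so Lemma~\ref{lem:exp} applies to it. The remainders total $O(p^qn^{q/2}p^{-L/3})=o(1)$. What is left is a sum over walks and partitions $\cP$ of their steps.

\emph{Admissible partitions.} Changing the sign of a coordinate $c>r$ in all vectors preserves their law and $\Gamma$. So does interchanging two such coordinates. By (\ref{eq:cH}), the coefficient of a component is therefore zero if its block has odd degree at some vertex of the walk, or if its block is a single loop. We may thus assume that every block has at least two steps and even degree at every vertex.

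A block of size two then consists of two loops, or of two steps along the same edge. Call steps of the latter kind \emph{ordinary}, and let $j$ be the number of other steps. An ordinary pair has $\EE_{\mu\otimes\nu}f_lf_{l'}=1$. Summing (\ref{eq:Mbound}) over $h$ gives
\[
\sum_h|M(\cP,h)|\le2\,\LL^j\,n^{|\cP|-q}.
\]

\emph{Powers of $p$ and $n$.} Let $v$ be the number of distinct vertices of the walk. For a block $E$, let $\rho(E)$ be the number of edges in a spanning forest of its steps. A block with even degrees contains a cycle or a loop, so $\rho(E)\le|E|-1$. The walk is connected, so
\[
d=\sum_{E\in\cP}\rho(E)-(v-1)\ge0 .
\]
A shape has at most $p^v$ labelings, and
\begin{equation}\label{eq:power}
p^v\Big(\frac np\Big)^{q/2}n^{|\cP|-q}=p^{1-d}\prod_{E\in\cP}p^{\rho(E)-|E|/2}\,n^{1-|E|/2}\le p^{1-d-\delta j/6}.
\end{equation}
Indeed, the factor of an ordinary pair is $1$, and that of a pair of loops is $1/p$. A block with $|E|\ge3$ has a factor at most $(p/n)^{|E|/2-1}\le p^{-\delta|E|/6}$.

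\emph{Counting.} We claim that at most $2^q\LL^{j+d}$ pairs of a shape and an admissible partition have given values of $j$ and $d$. Replace every non-ordinary step $c\to c'$ by $c\to*\to c'$, where $*$ is one new vertex. The degrees in each block are even, so the new walk uses every edge an even number of times. It has $q+j$ steps, and its number of vertices is $v'\ge v\ge(q-j)/2+1-d$. Hence
\[
x=q+j-2v'+2\le2(j+d).
\]
By Lemma~\ref{lem:fk}, it has at most $2^q\LL^{j+d}$ possible shapes. If $j>0$, there are at most $2q$ ways to mark $*$, and the mark recovers the original shape and its non-ordinary steps. These steps can be partitioned in at most $q^j$ ways.

It remains to pair the ordinary steps. The new walk has at least $v'-1$ distinct edges, so their multiplicities exceed two by at most $x$ in total. At most $2x$ steps therefore lie on edges used four or more times. They can be paired in at most $q^{2x}$ ways, and the pairing of the other ordinary steps is forced. This proves the claim.

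Combining these estimates,
\[
\EE\,\mathrm{Tr}\,G^q\le2p\,2^q\sum_{j,d\ge0}(\LL p^{-\delta/6})^j(\LL/p)^d+o(1)\le4p\,2^q .
\]
Since $q/\log p\to\infty$, Markov's inequality gives (b).
\end{proof}

\begin{proof}[Proof of (c)]
Merge the coordinates $1,\dots,r$ into one vertex $0$. The entry $(N^TG^mN)_{ab}$ is a sum over walks of $m+2$ steps that visit $0$ only at their ends. Its square is a sum over walks made of two such excursions. Apply the expansion in the proof of (b), with $q$ now fixed. Even degrees at the other vertices force an even degree at $0$.

The vertex $0$ needs no label, so (\ref{eq:power}) improves by a factor $1/p$. Consequently, all terms with $j+d+h>0$ sum to $o(1)$. In the remaining terms, the walk traverses each edge of a tree twice, $\cP$ pairs the two traversals, and all components are bare. By Lemma~\ref{lem:loc},
\[
M(\cP,0)=\{1+o(1)\}\,n^{-q/2}\prod_{\{l,l'\}\in\cP}\EE_{\mu\otimes\nu}f_lf_{l'} .
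\]
Each excursion leaves $0$ and returns along the same edge, which contributes
\[
\tfrac12\EE_{\mu\otimes\nu}(z^{(a)}z^{(b)})=(\mathbf I_r+\zeta_1\zeta_1^T)_{ab}=(\mathbf I_r+\Lambda_1)_{ab}.
\]
All other edges contribute $1$. An excursion has $C_{m/2}$ shapes for even $m$ and none for odd $m$, and this number is the $m$th moment of the semicircle law. Two excursions share only the vertex $0$. So the mean of the entry tends to the stated limit, and its second moment tends to the square of that limit.
\end{proof}

\section{Proof of Theorem 2}

\begin{proof}
It suffices to argue along subsequences on which each $\vartheta_i$ tends to a limit $\bar\vartheta_i\in[0,\infty]$. For large $p$, $\vartheta_r$ is the smallest of the $\vartheta_i$. The matrix $\Lambda_1$ is diagonal. Its only possible nonzero entry is $\omega_1$, which occurs when $k_1=1$, and then $\bar\vartheta_1=\infty$ by (H.3).

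\emph{Overlaps.} Let $\xi_i$ be the spectral measure of $D$ at $\bm e_i$. For $\mathrm{Im}\,z>0$, put $m(z)=\int_{-2}^2(x-z)^{-1}\sqrt{4-x^2}\,dx/(2\pi)$. Theorem~\ref{thm1}(b,c) and polynomial approximation give $N^T(G-z)^{-1}N\to m(z)(\mathbf I_r+\Lambda_1)$ in probability. The upper left block of $(D-z)^{-1}$ is the inverse of
\[
\Theta-z-N^T(G-z)^{-1}N .
\]
Multiply this matrix on both sides by $\mathrm{diag}\{(1+\vartheta_i)^{-1/2}\}$. By Theorem~\ref{thm1}(a), the product converges to an invertible diagonal matrix. Its $i$th entry is $\{\bar\vartheta_i-z-m(z)\}/(1+\bar\vartheta_i)$ if $\bar\vartheta_i<\infty$, and $1$ otherwise. Therefore
\begin{equation}\label{eq:stieltjes}
\int\frac{d\xi_i(x)}{x-z}\to\frac1{\bar\vartheta_i-z-m(z)}
\end{equation}
in probability, where the limit is zero if $\bar\vartheta_i=\infty$.

For finite $\vartheta=\bar\vartheta_i$, use $m^2+zm+1=0$ and Stieltjes inversion. The limit in (\ref{eq:stieltjes}) is the transform of the probability measure with density
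\[
\frac{\sqrt{4-x^2}}{2\pi(1-\vartheta x+\vartheta^2)}\quad\text{on }(-2,2)
\]
and, if $\vartheta>1$, an atom of mass $1-\vartheta^{-2}$ at $\vartheta+1/\vartheta>2$. So $\xi_i$ converges weakly to this measure in probability. For $\bar\vartheta_i=\infty$, the mass of $\xi_i$ leaves every bounded set. It goes to $+\infty$, because Theorem~\ref{thm1} bounds the spectrum of $D$ from below in probability.

Choose $\kappa>0$ such that $2+\kappa$ lies below all the limiting atoms. By interlacing, the $(r+1)$th eigenvalue of $D$ is at most $\|G\|\le2+o_p(1)$. Thus, with probability tending to one,
\[
0\le\|\hV_r^T\bm e_i\|^2-\xi_i\big((2+\kappa,\infty)\big)\le r\max_{x\le2+\kappa}\xi_i(\{x\}).
\]
The right side tends to zero in probability, since the limit has no atom in that range. This proves (\ref{eq:overlap}).

\emph{The error.} If $\bar\vartheta_r<\infty$, then $K\ge2$ and the sum in (\ref{eq:main}) is bounded away from zero. Summing (\ref{eq:overlap}) over $i$ gives (\ref{eq:main}).

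Suppose now that $\vartheta_r\to\infty$. Let $V_0$ be the first $r$ rows of $\hV_r$ and $V_1$ the remaining rows, so that the squared error is $\|V_1\|_F^2$. Let $\Omega$ be the diagonal matrix of the first $r$ eigenvalues of $D$. By interlacing and Theorem~\ref{thm1}(a), $\|\Omega^{-1}\|=O_p(1/\vartheta_r)$. The eigenvector equations are
\[
V_1=(NV_0+GV_1)\Omega^{-1},\qquad V_0\Omega^{-1}=\Theta^{-1}(V_0-N^TV_1\Omega^{-1}).
\]
The first gives $\|V_1\|=O_p(1/\vartheta_r)$, so $V_0V_0^T=\mathbf I_r+o_p(1)$. Together they give $V_1=N\Theta^{-1}V_0+O_p(\vartheta_r^{-2})$. By Theorem~\ref{thm1}, $\Theta^{-1}=\mathrm{diag}(1/\vartheta_i)+o_p(1/\vartheta_r)$ and $N^TN=\mathbf I_r+\Lambda_1+o_p(1)$. Hence
\[
\|V_1\|_F^2=\{1+o_p(1)\}\sum_{i=1}^r\{1+(\Lambda_1)_{ii}\}\,\vartheta_i^{-2}.
\]
For $K=1$ this is the stated formula. For $K\ge2$, a direction of order one has $\vartheta_1/\vartheta_r\to\infty$, so the term with $\Lambda_1$ can be dropped. This gives (\ref{eq:main}).

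\emph{Structure dimension.} If $\vartheta_r\to\infty$, the first $r$ eigenvalues of $D$ tend to infinity. By interlacing, those with indices $r+1$ and $\lceil p/2\rceil$ lie in $[-\|G\|,\|G\|]$, so they differ by at most $4+o_p(1)$. On the scale of $D$, the threshold in (\ref{eq:rhat}) is $9/2$. Therefore $\PP(\widehat r=r)\to1$.
\end{proof}

\end{document}
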